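# ON THE OPTIMAL LOAD OF THE HEAD SLIDER AT LARGE BEARING NUMBER. SATURATION FOR GAP RATIOS UP TO 11 AND LINEAR GROWTH FROM RATIO 16

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the load of a two-dimensional gas slider over all measurable film thicknesses $\alpha\le u\le\beta$. The pressure solves the compressible Reynolds equation with positive Knudsen number and constant ambient pressure. Classically, the load of a slider saturates as the bearing number $\lambda$ tends to infinity. We prove that this holds uniformly over all profiles if $\beta/\alpha<11.258\ldots$, and fails in every bounded Lipschitz domain if $\beta/\alpha\ge16$. In the latter case one fixed profile with three heights carries a load of order $\lambda$, the largest possible order, and under any fixed bound on the total variation the optimal load is at least of order $\lambda/\log^3\lambda$. For a rectangle aligned with the motion and $\beta/\alpha\le3$, we compute the limit of the optimal load in closed form.

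## 1. Introduction

The head of a disk drive is carried by the air that the disk drags under it. The film is so thin that the device works at a very large bearing number, and one would like to know how much load a freely shaped head can carry in this regime. The normalized pressure $y$ solves the compressible Reynolds equation

$$\begin{cases}\nabla\cdot[(u^3y+6Ku^2)\nabla y]=\lambda\,\partial_1(uy)& x\in\Omega\\ y=1& x\in\partial\Omega.\end{cases}\tag{1.1}$$

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $u$ is the film thickness, $K>0$ is the Knudsen number and $\lambda>0$ is the bearing number. The disk moves in the direction $e_1$. The load is $\mathcal W_\lambda(u)=\int_\Omega(y-1)\,dx$. For $0<\alpha<\beta$ and $c>0$ we set

$$U=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\},\qquad U_c=\{u\in U: TV(u)\le c\},$$

$$W(\lambda)=\sup_{U}\mathcal W_\lambda,\qquad W_c(\lambda)=\sup_{U_c}\mathcal W_\lambda,$$

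where $TV$ is the total variation.

Load maximization goes back to Rayleigh [14]. Maday [11] treated the one-dimensional gas slider, and two-dimensional problems were studied by Boldyrev and Troitskii [3] and by Rohde and McAllister [15]. Ciuperca, El Alaoui Talibi and Jai [6] proved that (1.1) is well posed for $u\in U$ and that $W_c(\lambda)$ is attained. They stressed that $\lambda$ is very large in practice, and raised the problem of optimizing over $U$. Equation (1.1) was homogenized in [10], and the effect of shallow periodic textures at fixed $\lambda$ was studied in [5].

The classical picture at high speed, due to Harrison [9] and refined by DiPrima [7], is that $uy$ becomes constant in the sliding direction, so that the load *saturates*. This is correct for a fixed smooth profile, because $C\exp(x_1)/u$ is a supersolution for large $\lambda$. It is also correct for all profiles in dimension one, where constancy of the mass flux gives $y\le\beta/\alpha$. In the narrow groove theory started by Whipple [17], grooved bearings that are closed in the sliding direction escape saturation. A slider, however, has a trailing edge through which the disk drags the gas out. We know of no earlier result on $W(\lambda)$ or $W_c(\lambda)$ as $\lambda\to\infty$ in dimension two.

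We prove that the answer depends on the ratio $\beta/\alpha$.

- If $\beta/\alpha<\rho_0=11.258\ldots$, the positive root of $\rho^3=(3\rho+4)^2$, then $W$ is bounded (Theorem 2.4).
- If $\beta/\alpha\ge16$, then $W(\lambda)$ is of exact order $\lambda$. This order is reached by one profile, independent of $\lambda$, with values in $\{\alpha,4\alpha,16\alpha\}$. For every $c>0$, $W_c(\lambda)$ is at least of order $\lambda/\log^3\lambda$ (Theorem 4.4).
- If $\Omega=(0,L)\times(0,B)$ and $\beta/\alpha\le3$, then (Theorem 5.4)

$$\lim_{\lambda\to\infty}W(\lambda)=\Big(\frac\beta\alpha-1\Big)\Big(LB+\frac{r-1}{r+1}\,\frac{L^2}2\Big),\qquad r=\frac\beta\alpha\sqrt{\frac{\beta+6K}{\alpha+6K}}.\tag{1.2}$$

The term in $LB$ is the classical limiting load. The term in $L^2$ comes from gas pumped in through the two sides.

The linear growth rests on a periodic texture under which the mean flow runs *against* the motion of the disk. This is an analogue of the sign reversals known for three-phase composites [4, 16]. We use it to close the rear of a pocket whose textures refine dyadically towards its edge, and we control all scales by a compactness argument in the spirit of [2]. The upper bounds adapt the translation method of Tartar and Lurie–Cherkaev (see [12]), with multipliers that may depend on the pressure.

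In Section 2 we prove a priori estimates and saturation. Section 3 is devoted to textures. In Section 4 we prove the linear growth, and in Section 5 the formula (1.2).

## 2. Study of the state equation

### 2.1. Preliminaries

Replacing $(u,K,\lambda,c)$ by $(u/\alpha,K/\alpha,\lambda/\alpha^2,c/\alpha)$, we assume **$\alpha=1$** everywhere except in the statements of the three theorems. Constants $C$ do not depend on $\lambda$ or on $u\in U$.

By [6, Section 2.1], whose proofs do not use the smoothness of $\partial\Omega$, problem (1.1) has a unique bounded nonnegative solution in $1+H^1_0(\Omega)$. For fixed $\lambda$ it is bounded uniformly in $u\in U$. By the Hölder estimate and the Harnack inequality [8, Theorems 8.29 and 8.20], it is Hölder continuous and bounded away from zero on $\overline\Omega$, again uniformly in $u$ for fixed $\lambda$. We set

$$\kappa=\frac{6K}y,\qquad a=a(u,y)=u^3+\kappa u^2,\qquad \xi=\frac{\nabla y}\lambda,\qquad q=ue_1-a\xi,$$

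and write $a_1=a(1,y)$, $a_\beta=a(\beta,y)$. Equation (1.1) reads $\nabla\cdot(yq)=0$.

**Lemma 2.1.** *Let $O$ be a bounded open set and $F[z]=f(x,z)-\mathcal A(x,z)\nabla z$. Assume that, on the range of the functions below, $f$ and $\mathcal A$ are bounded, measurable in $x$ and uniformly Lipschitz in $z$, and $\mathcal A$ is uniformly elliptic. Let $y,z\in H^1(O)\cap C(\overline O)$, with $\nabla\cdot F[y]=0$ and $\nabla z$ bounded.*

*(i) If $\nabla\cdot F[z]\le0$ in $O$ and $z\le y$ on $\partial O$, then $z\le y$.*

*(ii) If $\nabla\cdot F[z]\ge0$ and $z\ge y$ in $O$, and $z=y$ at an interior point, then $z=y$ near that point.*

*Proof.* With $Z=z-y$ we have $F[z]-F[y]=VZ-\mathcal A(x,y)\nabla Z$, where $V$ is bounded. For (i) we test with $Z^+/(Z^++\varepsilon)$, as in [6, Theorem 2.7]. This bounds $\log(1+Z^+/\varepsilon)$ in $H_0^1(O)$ independently of $\varepsilon$, so $Z^+=0$. Part (ii) follows from the weak Harnack inequality [8, Theorem 8.18] for $Z$. □

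### 2.2. Estimates independent of the bearing number

**Lemma 2.2.** *For every continuous function $G$ on $(0,\infty)$,*

$$\int_\Omega G(y)\,q\cdot\xi=0,\qquad\int_\Omega G(y)\,\xi=0.\tag{2.1}$$

*If $G\ge0$, then, with $C$ depending only on $\beta$,*

$$\int_\Omega G(y)(|\xi|^2+|q|^2)\le C\int_\Omega G(y).\tag{2.2}$$

*In particular $W(\lambda)\le C\lambda$.*

*Proof.* The first identity follows by testing with $\int_1^yG(s)s^{-1}ds$. The second holds because $\int_1^yG\in H^1_0(\Omega)$. Now apply the first identity to $Ga_1$. Since $1\le a_1\le a\le\beta^3a_1$, we get $\int Ga_1^2|\xi|^2\le\beta\int Ga_1|\xi|$, hence $\int Ga_1^2|\xi|^2\le\beta^2\int G$, and (2.2) follows. For the last claim, take $G=1$ and use the Poincaré inequality. □

For $\varphi\in H^1(\Omega)$ we define the weighted intake of gas

$$I(\varphi)=-\int_\Omega yq\cdot\nabla\varphi .$$

It depends only on the trace of $\varphi$. Let $d_\Omega$ be the distance to $\partial\Omega$. Since $\Omega$ is Lipschitz, $\int_\Omega\exp(-\lambda d_\Omega)\le C/\lambda$.

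**Lemma 2.3.** *For every Lipschitz function $\varphi\ge0$,*

$$I(\varphi)\le C\lambda\int_\Omega\varphi\exp(-\lambda d_\Omega)+C\lambda^{-1/2}\|\nabla\varphi\|_\infty .$$

*Proof.* The function $\omega=\exp(1-y-\lambda d_\Omega)$ equals $1$ on $\partial\Omega$, so

$$I(\varphi)=I(\varphi\omega)=\lambda\int\varphi\omega y\,q\cdot(\nabla d_\Omega+\xi)-\int\omega y\,q\cdot\nabla\varphi .$$

Maximizing in $\xi$ gives

$$y\,q\cdot(\nabla d_\Omega+\xi)\le y\,\frac{|ue_1+a\nabla d_\Omega|^2}{4a}\le C(1+y),$$

which bounds the first term. For the second we use the Cauchy–Schwarz inequality and (2.2) with the bounded function $G(y)=y^2\exp(2-2y)$. □

**Theorem 2.4.** *If $\beta/\alpha<\rho_0$, then $\sup_{\lambda>0}W(\lambda)<\infty$.*

*Proof.* By Lemma 2.2 we may assume $\lambda\ge1$. Let $s=3\beta/4$. Since $\beta<\rho_0$, we can choose $M$ with $\beta^3<16M<(3\beta+4)^2$. Minimizing in $\xi$, we find

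$$q_1-s^2q\cdot\xi+M\xi_1\ \ge\ f(u,a):=u-\frac{(a+s^2u-M)^2}{4s^2a}.\tag{2.3}$$

We have $f(u,u^3)>0$ exactly when $u(u-s)^2<M<u(u+s)^2$. This holds on $[1,\beta]$, where $u(u-s)^2\le\beta^3/16$ and $u(u+s)^2\ge(3\beta+4)^2/16$. Since $\partial_af$ is bounded for $a\ge1$, there is $\gamma>0$ such that $f(u,a)\ge\gamma-C/y$.

Multiply (2.3) by $y$, integrate and use (2.1). With $L=\sup_\Omega x_1$, Lemma 2.3 gives

$$\gamma\int_\Omega y-C|\Omega|\le\int_\Omega yq_1=I(L-x_1)\le C.\qquad\square$$

## 3. Some results on periodic textures

### 3.1. Homogenized coefficients

A *texture* is a $\mathbb Z^2$-periodic function $w$ with values in $[1,\beta]$, piecewise constant on a finite polygonal partition of the cell. Brackets $\langle\cdot\rangle$ denote cell averages. For $\zeta\in\mathbb R^2$, let $\chi$ be the periodic $H^1$ function, unique up to a constant, for which

$$we_1-(w^3+\kappa w^2)(\zeta+\nabla\chi)\tag{3.1}$$

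is divergence free. The average of (3.1) has the form $b-A\zeta$ with $A\ge \mathrm{Id}$. We call $b$ the *drift*.

Both $b$ and $A$ are smooth in $\kappa\ge0$. We regard them as functions of $y=6K/\kappa\in(0,\infty]$ and set

$$\hat b=\partial_y(yb)=b-\kappa\partial_\kappa b,\qquad \hat A=\partial_y(yA)=A-\kappa\partial_\kappa A .$$

These are also continuous on $(0,\infty]$.

The *grooves* of fraction $\theta\in[0,1]$ are the texture $w_\theta(z)$ equal to $\beta$ if the fractional part of $z_1-z_2$ is less than $\theta$, and to $1$ otherwise. Their cell problem is one-dimensional. The matrix $A$ has the eigenvalue $\langle a\rangle$ along $(1,1)$ and $\langle1/a\rangle^{-1}$ along $(1,-1)$, and

$$b=\frac{\langle w\rangle}2(1,1)+\frac{\langle w/a\rangle}{2\langle1/a\rangle}(1,-1)=e_1+\frac{\beta-1}2(\theta+\vartheta,\ \theta-\vartheta),\tag{3.2}$$

where

$$\vartheta=\frac\theta{\theta+(1-\theta)r^2},\qquad r(y)^2=\frac{a_\beta}{a_1}=\beta^2\,\frac{\beta y+6K}{y+6K}.$$

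We have $\partial_y\vartheta=-\vartheta(1-\vartheta)(\log r^2)'$ and $0\le y(\log r^2)'\le1$, so $0\le\partial_y(y\vartheta)\le\vartheta$. Therefore both $b$ and $\hat b$ have the form

$$e_1+\frac{\beta-1}2(\theta+t,\ \theta-t)\qquad\text{with}\quad0\le t\le\frac{\theta}{\theta+(1-\theta)\beta^2}.\tag{3.3}$$

For $\theta=r/(1+r)$, the lateral drift $b_2$ equals

$$h(y):=\frac{\beta-1}2\,\frac{r(y)-1}{r(y)+1}.\tag{3.4}$$

The next lemma is standard (compare [10]).

**Lemma 3.1.** *Let $O$ be a disc, $\lambda>0$, $\varepsilon_k\to0$ and $m_k\to m\in(0,\infty]$. Let $u_k(x)=w(x/\varepsilon_k+z_k)$ for a texture $w$ and points $z_k$, or $u_k(x)=w_{\theta(x)}(x/\varepsilon_k)$ with $\theta$ continuous. Suppose that $Y_k\to Y$ uniformly and weakly in $H^1(O)$, that $\inf Y>0$, and that the fields*

$$Y_k\big(u_ke_1-\lambda^{-1}a(u_k,m_kY_k)\nabla Y_k\big)$$

*are divergence free. Then they converge weakly in $L^2(O)$ to $Y\big(b(mY)-\lambda^{-1}A(mY)\nabla Y\big)$.*

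*Proof.* Along a subsequence, $z_k$ converges modulo $\mathbb Z^2$, and $\nabla Y_k$ converges two-scale [1] to $\nabla Y+\nabla_zY_1(x,z)$. The coefficients are bounded and converge strongly two-scale. The two-scale limit of the fields is therefore $Y$ times a translate of a field of the form (3.1), with $\zeta=\nabla Y/\lambda$ and $\kappa=6K/(mY)$. It is divergence free in $z$, and its average in $z$ is the weak limit. □

### 3.2. A texture which reverses the flow

**Proposition 3.2.** *There is a texture $w_R$ with values in $\{1,4,16\}$ such that $b_2\equiv0$ and $b(\infty)=-ve_1$ for some $v>0$.*

*Proof.* We consider pairs of vectors $(\eta,\tau)$, identified with the matrices whose rows are $\eta$ and $\tau^\perp$. Two such matrices differ by a matrix of rank at most one exactly when $(\eta-\eta')\cdot(\tau-\tau')=0$. We attach to each height $w\in\{1,4,16\}$ a pair $(\eta^w,\tau^w)$ with $\tau^w=w^3\eta^w$:

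$$\eta^1=(1328,2204),\qquad\eta^4=(-184,188),\qquad\eta^{16}=t\,(23,-4).$$

The vectors $\eta^1-\eta^4=504\,(3,4)$ and $\tau^1-\tau^4=3276\,(4,-3)$ are orthogonal. We mix these two pairs with weights $1/4$ and $3/4$. The means of $\eta$, $\tau$ and $w\eta_1$ are then

$$\eta'=(194,692),\qquad\tau'=(-8500,9575),\qquad-220 .$$

The product $(\eta^{16}-\eta')\cdot(\tau^{16}-\tau')$ equals $4\,976\,900$ at $t=0$. At $t=3/2$ it equals

$$(-159.5,\,-698)\cdot(149\,812,\,-34\,151)=-57\,616 .$$

We fix $t\in(0,3/2)$ where it vanishes. We then mix $(\eta',\tau')$ and $(\eta^{16},\tau^{16})$ with weights $1-f$ and $f$, where $9575(1-f)=16384\,tf$. The result is a laminate of order two. Its barycenter $(\bar\eta,\bar\tau)$ satisfies $\bar\eta_1>0$ and $\bar\tau_2=0$, and its mean of $w\eta_1$ is

$$-220(1-f)+368\,tf=-\frac{5055}{1024}(1-f)<0.\tag{3.5}$$

Let $Q=(0,1)\times(0,\frac12)$ and let $\delta>0$ be small. By the lamination lemma [13, Lemma 3.2], there is a Lipschitz map $(z,z^*)$ on $Q$ with two properties. On $\partial Q$ it equals the linear map given by the barycenter. Its gradient is within $\delta$ of each of the three matrices on a subset of $Q$ whose relative measure is the corresponding weight.

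Define $\eta=\nabla z$ and $\tau^\perp=\nabla z^*$, and let $w$ be the corresponding height on each subset. After changing $w$ on a set of measure at most $\delta^2$, we may assume that it is constant on the squares of a grid. Then $\|\tau-w^3\eta\|_{L^2}\le C\delta$, and the mean of $w\eta_1$ is within $C\delta$ of (3.5).

Extend $w$ and $z$ evenly, and $z^*$ oddly, across $x_2=0$. This is possible because $\bar\tau_2=0$. The fields $w,\eta,\tau$ now extend periodically, with $\eta$ curl free, $\langle\eta\rangle=\bar\eta_1e_1$ and $\tau$ divergence free. By symmetry, $b_2\equiv0$. Let $\chi$ solve the cell problem with $\zeta=0$ and $\kappa=0$, so that $\|\nabla\chi\|_{L^2}\le C$. Then

$$\bar\eta_1\,b_1(\infty)=\big\langle(we_1-w^3\nabla\chi)\cdot\eta\big\rangle=\langle w\eta_1\rangle+\big\langle\nabla\chi\cdot(\tau-w^3\eta)\big\rangle .$$

This is negative for small $\delta$. □

## 4. Study of the optimal load for large gap ratios

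In the construction we take $\beta=16$. By (3.3), the vectors $b,\hat b$ of the grooves $w_{1/2}$ lie in $[4,5]\times[3,4]$. We fix $y_0\ge1$ such that those of $w_R$ lie in $[-2v,-v/2]\times\{0\}$ for $y\ge y_0$.

### 4.1. Construction of the profile

We set

$$s=5+v,\qquad\varepsilon=\frac1{40sy_0},\qquad d(x)=1-x_1^2-\frac{x_2^2}{\varepsilon^2},$$

$$E=\{d>0\},\qquad R=[-4,4]\times[-1,1].$$

On the lower half of the ellipse $\partial E$ we mark the two points where the slope is $-1/(2s)$ and $1/(2s)$. From them we draw short segments into $E$, with respective normals $\nu=(1,s)$ and $\nu=(1,-s)$. In both cases $\nu\cdot(1,\text{slope})=1/2$, so the segments are transversal to $\partial E$.

For small $d_0$, these segments and their mirror images in $x_2=0$ cut the collar $\{0<d<d_0\}$ into four zones. We give each zone a texture:

- the *nose*, around $(-1,0)$, has the constant texture $16$;
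- the *lower side* has the grooves $w_{1/2}$, and the *upper side* has their mirror image;
- the *tail*, around $(1,0)$, has the texture $w_R$.

The normals $\nu$ point from the nose to the sides and from the sides to the tail. The slope of the lower half of $\partial E$ is $\varepsilon^2x_1/|x_2|$. Hence the closed arc $\Gamma$ of $\partial E$ bordering the tail lies in $\{x_1>0,\ |x_2|\le2s\varepsilon^2\}$.

For $N\ge1$ and $n\in\mathbb N\cup\{\infty\}$ we define $u_{N,n}=1$ outside the collar. In the zone with texture $w$ we set

$$u_{N,n}(x)=w\big(N2^{j(x)}x\big),\qquad j(x)=\min\{n,\lfloor-\log_2d(x)\rfloor\}.$$

Each layer $\{j(x)=j\}$ has bounded perimeter and meets $O(N^22^j)$ cells of side $1/(N2^j)$. Consequently

$$TV(u_{N,n})\le CN(n+1).\tag{4.1}$$

### 4.2. Lower bound for the pressure

The next two lemmas provide the inner and outer parts of a barrier.

**Lemma 4.1.** *There is $\delta>0$ with the following property. Let $x^*\in\partial E$, $g=\nabla d(x^*)$ and $y\in[1/4,\infty]$, with $y\ge y_0$ if $x^*\in\Gamma$. For each zone whose closure contains $x^*$,*

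$$(\hat b-\delta\hat Ag)\cdot g>0,\qquad(b-e_1-\delta Ag)\cdot g>0.$$

*If $x^*$ is the foot of a segment, the jump of $(b-\delta Ag)\cdot\nu$ in the direction $\nu$ is positive.*

*Proof.* By compactness and symmetry it suffices to treat $\delta=0$ and the lower half of $\partial E$. On the nose, $g_1>0$ and $b=\hat b=16e_1$. On $\Gamma$, $g_1<0$ and the vectors $b,\hat b$ of the tail are negative multiples of $e_1$. On the lower side, $|g_1|\le g_2/10$ and $b,\hat b\in[4,5]\times[3,4]$. This proves the first two inequalities. The two jumps are at least $3s-12>0$ and $3s-5-2v>0$. □

**Lemma 4.2.** *There is $p\in C^\infty(\mathbb R^2)$ such that*

*(i) $p\ge1/2$ everywhere, $p\ge1$ outside $R$, and $p>y_0$ on $\Gamma$;*

*(ii) outside $E$ we have $\partial_1p>0$, $|\Delta p|\le C\partial_1p$ and $|\nabla p|^2\le Cp\,\partial_1p$;*

*(iii) if $2\le x_1\le3$, $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$, then $\int_{-1}^1(1-p)\psi(x_2)\,dx_2\ge\varepsilon/16$.*

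*Proof.* Choose smooth functions $f_\pm\ge0$ supported in $(-\varepsilon/2,\varepsilon/2)$ with

$$f_-\le\tfrac12,\qquad\int f_-\ge\frac\varepsilon4,\qquad f_+=y_0\ \text{ on }[-2s\varepsilon^2,2s\varepsilon^2],\qquad\int f_+\le5s\varepsilon^2y_0=\frac\varepsilon8 .$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[0,\infty)$. We set

$$p=1+\frac\varepsilon{1000}\exp(x_1)+(f_+-f_-)(x_2)\chi(x_1)+f_-(x_2)\chi(x_1-4).$$

Property (i) is immediate, and (iii) holds because $2\exp(3)/1000<1/16$. The last two terms of $p$ have bounded derivatives and vanish for $x_1\le-\frac12$. They are nondecreasing in $x_1$ outside $[-\frac12,0]\times[-\frac\varepsilon2,\frac\varepsilon2]\subset E$. This gives (ii). □

**Proposition 4.3.** *There are $N,\lambda_0,\gamma_0>0$, depending only on $K$, with the following property. Let $\Omega\supset R$ be any bounded Lipschitz domain, and let $\lambda\ge\lambda_0$ and $2^n\ge\lambda$. Then the solution of (1.1) with $u=u_{N,n}$ satisfies $\int_\Omega y\ge\gamma_0\lambda$.*

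*Proof.* We first show that for some $N$, and for all $\Omega\supset R$, $\lambda>0$ and $n$ with $2^n\ge\lambda$,

$$\max y\ge\lambda/N.\tag{4.2}$$

Otherwise, for each $N=k\in\mathbb N$ there are $\Omega_k,\lambda_k,n_k$ whose solution satisfies $\max y_k<\lambda_k/k$. Since $\max y_k\ge1$, we have $\lambda_k\to\infty$. With $\delta$ and $p$ from the two lemmas, let

$$t_k=\max_{\overline\Omega_k}\,\big(y_k-p-\delta\lambda_kd^+\big).$$

*Step 1: $t_k>0$ for large $k$.* Suppose that $t_k\le0$ along a subsequence, so that $y_k\le p$ outside $E$. In $\Omega_k\cap\{x_1<-1\}$ we have $u=1$, and

$$z_k=1-\exp\Big(\frac{\lambda_k(x_1+1)}{1+6K}\Big)$$

is a subsolution. By Lemma 2.1(i), $y_k\ge z_k$ there.

Take a smooth function $\varphi=\phi(x_1)\psi(x_2)$, where $\psi\in C_c^\infty(-1,1)$ is as in Lemma 4.2(iii). Let $\phi$ be supported in $[-3,3]$, equal to $1$ on $[-2,2]$ and monotone on the two remaining intervals. On the support of $\nabla\varphi$ we have $u=1$ and $y_k\le p$. Hence

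$$\int(y_k-1)\partial_1\varphi=-\frac1{\lambda_k}\int\Big(\frac{y_k^2}2+6Ky_k\Big)\Delta\varphi\longrightarrow0 .$$

On the left, the part $x_1\le-2$ is at least $-o(1)$ because $y_k\ge z_k$. The part $x_1\ge2$ is at least $\varepsilon/16$ by Lemma 4.2(iii). This is a contradiction.

So $t_k>0$. Since $y_k=1\le p$ on $\partial\Omega_k$, the maximum $t_k$ is attained at an interior point $x_k$. We set

$$m_k=y_k(x_k)>p(x_k)+\delta\lambda_kd^+(x_k),\qquad\ell_k=m_k/\lambda_k\to0 .$$

*Step 2: $x_k\in\overline E$ for large $k$.* Otherwise $y_k$ is smooth near $x_k$, and at that point $\nabla y_k=\nabla p$ and $\Delta y_k\le\Delta p$. The equation and Lemma 4.2(ii) give

$$\lambda_k\partial_1p=(m_k+6K)\Delta y_k+|\nabla p|^2\le C(m_k+6K)\,\partial_1p .$$

This is impossible for large $k$, because $\ell_k\to0$.

*Step 3: blow-up.* We now have $0\le d(x_k)\le\ell_k/\delta$. Along a subsequence,

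$$x_k\to x^*\in\partial E,\qquad m_k\to m\in[p(x^*),\infty],\qquad d(x_k)/\ell_k\to d_*\ge0 .$$

Put $g=\nabla d(x^*)$ and $D(X)=d_*+g\cdot X$, and define

$$Y_k(X)=\frac{y_k(x_k+\ell_kX)}{m_k},\qquad\tilde u_k(X)=u_{k,n_k}(x_k+\ell_kX).$$

The fields $F_k=Y_k(\tilde u_ke_1-a(\tilde u_k,m_kY_k)\nabla Y_k)$ are divergence free. The definition of $t_k$ gives, uniformly for $|X|\le1$,

$$Y_k(0)=1,\qquad0<Y_k\le\overline Y+o(1),\qquad\overline Y:=1+\delta(D^+-d_*).$$

The functions $P_k=Y_k^2/2+6KY_k/m_k$ are uniformly bounded on the unit disc and satisfy

$$\nabla\cdot(\tilde a_k\nabla P_k-\tilde u_kY_ke_1)=0,\qquad\tilde a_k=\frac{a(\tilde u_k,m_kY_k)}{a(1,m_kY_k)}\in[1,16^3].\tag{4.3}$$

By the De Giorgi–Nash estimate [8, Theorem 8.24] and the Caccioppoli inequality, they are locally equicontinuous and locally bounded in $H^1$. Moreover $|Y_k(X)-Y_k(X')|^2\le2|P_k(X)-P_k(X')|$. Along a subsequence, therefore, $Y_k\to Y$ uniformly and weakly in $H^1$ on a small disc $O$ around $0$, with

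$$\tfrac12\le Y\le\overline Y,\qquad Y(0)=\overline Y(0)=1.$$

We next identify the limit equation. In $O$ the rescaled periods are at most

$$\frac{\max\{2d(x_k+\ell_kX),\,2^{-n_k}\}}{k\ell_k}\le \frac Ck,$$

because $2^{-n_k}\le1/\lambda_k\le2\ell_k$. Write $\ell_k=\sigma_k2^{-j_k}$ with $j_k\in\mathbb Z$ and $\sigma_k\in[1,2)$. We may assume $\sigma_k\to\sigma$, so that the rescaled curves $\{d=2^{-j}\}$ converge to the lines $\{D=2^i/\sigma\}$, $i\in\mathbb Z$. If $x^*$ is the foot of a segment, we may also assume that the rescaled line carrying it either converges or escapes to infinity on a fixed side.

These limit lines, together with $\{D=0\}$, form a closed null set. Every other point of $O$ has a neighborhood in which, for large $k$, $\tilde u_k$ is one fixed texture with period tending to $0$. The fields $F_k$ are bounded in $L^2(O)$, so Lemma 3.1 gives

$$\nabla\cdot F[Y]=0\ \text{ in }O,\qquad F[Y]=Y\big(b_X(mY)-A_X(mY)\nabla Y\big).$$

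In $\{D<0\}$ the coefficients $b_X,A_X$ are those of the constant texture $1$, so $b_X=e_1$. In $\{D>0\}$ they are those of one zone adjacent to $x^*$, or of two such zones separated by a line with normal $\nu$.

*Step 4: contradiction.* Shrink $O$ so that $m\overline Y\ge1/4$ in $O$, and $m\overline Y\ge y_0$ if $x^*\in\Gamma$. This is possible by Lemma 4.2(i). The distribution $\nabla\cdot F[\overline Y]$ vanishes in $\{D<0\}$ and is the sum of

- the function $\delta(\hat b-\delta\hat Ag)\cdot g$ in $\{D>0\}$;
- the line density $\overline Y(b-e_1-\delta Ag)\cdot g/|g|$ on $\{D=0\}$;
- the jump of $\overline Y(b-\delta Ag)\cdot\nu/|\nu|$, as a line density on the line between two zones, if present.

All three are positive by Lemma 4.1. Lemma 2.1(ii) then gives $Y=\overline Y$ near $0$, so $\nabla\cdot F[\overline Y]=0$ there. But every neighborhood of $0$ meets $\{D>0\}$, since $d_*\ge0$. This contradiction proves (4.2).

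*Step 5: the integral.* Let $\lambda>N$. By (4.2) and the maximum principle in $\Omega\setminus\overline E$, the maximum of $y$ is attained at some $x_0\in\overline E$. Put $Y=y/\lambda$ and, for $0<\varrho\le1/8$,

$$Z=\frac{Y^2}2+\frac{6K}\lambda Y+\varrho^2 .$$

As in (4.3), $\nabla\cdot(\tilde a\nabla Z-VZ)=0$, with $\tilde a\in[1,16^3]$ and $V=uYe_1/Z$. Since $Z\ge\varrho Y$, we have $\varrho|V|\le16$. The disc of radius $4\varrho$ around $x_0$ lies in $R$. The Harnack inequality [8, Theorem 8.20] thus gives $Z\ge1/(C_0N^2)$ for $|x-x_0|<\varrho$, with $C_0$ an absolute constant.

Fix $\varrho$ with $2\varrho^2\le1/(C_0N^2)$. If $\lambda\ge12K/\varrho$, it follows that $Y\ge\varrho$ for $|x-x_0|<\varrho$. Hence $\int_\Omega y\ge\pi\varrho^3\lambda$. □

### 4.3. Growth of the optimal load

**Theorem 4.4.** *Let $\beta/\alpha\ge16$. There are $\gamma,C>0$, depending only on $\Omega,K,\alpha,\beta$, such that:*

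*(i) some profile $u^*:\Omega\to\{\alpha,4\alpha,16\alpha\}$ satisfies*

$$\gamma\lambda-C\le\mathcal W_\lambda(u^*)\le W(\lambda)\le C\lambda\qquad\text{for all }\lambda>0;$$

*(ii) for all $c>0$ and $\lambda\ge2$,*

$$W_c(\lambda)\ge\gamma\lambda\,\min\Big\{1,\frac c{\log\lambda}\Big\}^3-C .$$

*Proof.* The upper bound is in Lemma 2.2. After a translation, $\sigma_0R\subset\Omega$ for some $\sigma_0\le1$. Let $\sigma\le\sigma_0$, $2^n\ge\lambda$ and $u(x)=u_{N,n}(x/\sigma)$. The function $y(\sigma\,\cdot)$ solves (1.1) in $\Omega/\sigma$, with profile $u_{N,n}$ and bearing number $\sigma\lambda$. Proposition 4.3 gives $\int_\Omega y\ge\gamma_0\sigma^3\lambda$ if $\sigma\lambda\ge\lambda_0$. In all cases, therefore,

$$\mathcal W_\lambda(u)\ge\gamma_0\sigma^3\lambda-\gamma_0\lambda_0-|\Omega| .$$

For (i), take $\sigma=\sigma_0$ and $n=\infty$. For (ii), take $n=\lceil\log_2\lambda\rceil$, so that $TV(u)\le C_1\sigma\log\lambda$ by (4.1), and choose $\sigma=\min\{\sigma_0,\,c/(C_1\log\lambda)\}$. □

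## 5. Application to the rectangular head slider

In this section $\Omega=(0,L)\times(0,B)$ and $1<\beta\le3$. We show that no profile moves the gas with mean speed less than $1$, and we find the largest possible intake through the leading edge and the sides.

### 5.1. Upper bound

**Lemma 5.1.** *For all $u\in[1,\beta]$, $y>0$ and $\xi\in\mathbb R^2$, the vector $q=ue_1-a\xi$ satisfies*

$$q\cdot(n+\mu\xi)+M\cdot\xi\le H\tag{5.1}$$

*in each of the following cases, where $g=\sqrt{a_1a_\beta}$:*

*(a) $n=-e_1$, $\ \mu=12+8\kappa$, $\ M=-(\mu+a_1)e_1$, $\ H=-1$;*

*(b) $n=e_1$, $\ \mu=a_\beta/\beta$, $\ M=0$, $\ H=\beta$;*

*(c) $n=e_2$, $\ \mu=(a_\beta-a_1)/(\beta-1)$, $\ M=(a_1-\mu-g,\ g)$, $\ H=h(y)$.*

*Proof.* The maximum over $\xi$ of the left side of (5.1) is

$$un_1+\frac{|M+\mu ue_1-an|^2}{4\mu a}.\tag{5.2}$$

(a) Let $t=u-1\in[0,2]$. The claim is $(\mu t-a+a_1)^2\le4\mu ta_1$, which follows from

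$$t\,\big(9-3t-t^2+\kappa(6-t)\big)^2\le48+80\kappa+32\kappa^2 .$$

The latter holds because $\sqrt t\,|9-3t-t^2|\le6$ and $\sqrt t\,(6-t)\le4\sqrt2$ on $[0,2]$.

(b) Let $t=u/\beta\in[\frac13,1]$ and $\sigma=a/(\mu u)\in[t^2,1]$. Then (5.2) equals

$$\frac{u(1+\sigma)^2}{4\sigma}\le\frac{\beta(1+t^2)^2}{4t}.$$

This is at most $\beta$, since the convex function $(1+t^2)^2-4t$ is nonpositive at $\frac13$ and at $1$.

(c) By (3.4), $\mu h=(a_1+a_\beta)/2-g$. Let

$$D=a_1+\mu(u-1)-a=(u-1)(\beta-u)(u+1+\beta+\kappa).$$

The claim is $(a+D-g)^2+(a-g)^2\le4a\mu h$, that is,

$$D\,(2a-2g+D)\le2(a-a_1)(a_\beta-a).$$

Since $0\le D\le a_\beta-a$, it suffices to prove $D\le2(g-a_1)$. The Cauchy–Schwarz inequality gives $g\ge\beta^{3/2}+\kappa\beta$. As $\beta\le3$, we obtain

$$D\le(\beta-1)\Big(\beta+\frac12+\frac\kappa2\Big)\le2(\beta-1)\Big(\sqrt\beta+\frac1{1+\sqrt\beta}+\kappa\Big)\le2(g-a_1).\qquad\square$$

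**Lemma 5.2.** *In cases (b) and (c), let $\Sigma$ be the side $\{x\cdot n=0\}$ of $\Omega$. If $\varphi\ge0$ is Lipschitz and vanishes on $\partial\Omega\setminus\Sigma$, then*

$$\limsup_{\lambda\to\infty}\ \sup_{u\in U}I(\varphi)\le H(1)\int_\Sigma\varphi .$$

*Proof.* In both cases $\mu=\mu_1+\mu_0/y$ with constants $\mu_0,\mu_1>0$. We set

$$S(y)=y(\mu H+M\cdot n),\qquad T(y)=\frac{(yH)'}{S(y)},\qquad k=T(1)>0 .$$

We claim that $T$ is nonincreasing and that $k\mu_0<1$. In case (b) this is clear, since $T=1/(\beta^2y+6K\beta)$ and $\mu_0=6K\beta$.

In case (c), $S=y(a_1+a_\beta)/2$ is proportional to $\beta_0y+6K$, where $\beta_0=(1+\beta^3)/(1+\beta^2)$ lies in $[2\beta/(\beta+1),\beta]$. The functions $r^2$, $r$ and $h$ are increasing and concave, and $r\ge\beta$. Hence

$$\frac{(yh)''}{(yh)'}\le\frac{2h'}h=\frac{2r}{r^2-1}\cdot\frac{6K(\beta-1)}{(\beta y+6K)(y+6K)}\le\frac{2\beta}{(\beta+1)(\beta y+6K)}\le\frac{S'}S .$$

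So $T$ is nonincreasing, and $k\mu_0\le T(0)\mu_0=(\beta-1)^2/(\beta^2+1)<1$. This proves the claim.

Now define

$$\Psi(y)=y^{-k\mu_0}\exp\big(k\mu_1(1-y)\big),\qquad\Phi(y)=\int_1^yt\,\Psi(t)M(t)\,dt,\qquad\omega(x)=\exp(-k\lambda\,x\cdot n).$$

We have $\Psi'=-k\mu\Psi$ and $|yM|\le C(1+y)$. Since $k\mu_0<1$, the functions $y\Psi$ and $\Phi$ are bounded on $(0,\infty)$. The function $\varphi\omega\Psi(y)$ has the same trace as $\varphi$, so

$$I(\varphi)=k\lambda\int\varphi\omega\,y\Psi\;q\cdot(n+\mu\xi)-\int\omega\,y\Psi\;q\cdot\nabla\varphi .$$

The last integral is $O(\lambda^{-1/2})$, by (2.2) with $G=(y\Psi)^2$. In the first integral we use (5.1) and the identity $\lambda y\Psi M\cdot\xi=\nabla\cdot\Phi(y)$. We then integrate by parts, noting that $\Phi(y)=0$ on $\partial\Omega$. This gives

$$I(\varphi)\le k\lambda\int\varphi\omega\,\big(yH\Psi-k\Phi\cdot n\big)+O(\lambda^{-1/2}).$$

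As a function of $y$, the expression in parentheses has derivative $\Psi S\,(T-k)$. It is therefore largest at $y=1$, where it equals $H(1)$. Finally, $k\lambda\int\varphi\omega\to\int_\Sigma\varphi$. □

### 5.2. Asymptotically optimal profiles

We write $h_1=h(1)$ and $\theta_*=r(1)/(1+r(1))$.

**Proposition 5.3.** *We have $\liminf_{\lambda\to\infty}W(\lambda)\ge(\beta-1)LB+h_1L^2$.*

*Proof.* Fix a small $\varepsilon>0$. Let $\theta$ be smooth and nonincreasing, with $\theta(0)=\theta_*$, $\theta=\varepsilon$ on $[\varepsilon^2,3\varepsilon^2]$ and $\theta=0$ on $[4\varepsilon^2,\infty)$. For $x_2<4\varepsilon^2$ we use grooves of fraction $\theta(x_2)$, and along the upper side we use their mirror image. In between we use a smooth profile $u_0$ with values in $[1,\beta]$. It equals $\beta$ on $\{0\}\times[\varepsilon,B-\varepsilon]$ and $1$ outside $[0,\varepsilon]\times[\varepsilon/2,B-\varepsilon/2]$.

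*Step 1: the homogenized state.* For fixed $\lambda\ge1$, let the period of the grooves tend to $0$. By Section 2.1, (2.2) and Lemma 3.1, a subsequence of the states converges uniformly to a positive solution $y_\lambda\in1+H_0^1(\Omega)$ of

$$\nabla\cdot\big(yb(x,y)-\lambda^{-1}yA(x,y)\nabla y\big)=0,\tag{5.3}$$

and $W(\lambda)\ge\int(y_\lambda-1)$. Away from the grooves, $b=u_0e_1$ and $A=a(u_0,y)\,\mathrm{Id}$. The functions $b$ and $yA$ are smooth on $\overline\Omega\times[0,\infty)$, and $|yA|+|\nabla_x(yA)|\le C_\varepsilon(1+y)$.

By Theorem 2.4 and (2.2) with $G(y)=y$, every state satisfies $\int y\le C$ and $\int|\nabla(y^2)|\le C\lambda$. The Sobolev inequality gives $\int y^4\le C\lambda^2$, and the Hölder inequality then gives $\int y^2\le C\lambda^{2/3}$. This bound passes to $y_\lambda$.

Test (5.3) with a fixed $\varphi\in C^2(\overline\Omega)$ vanishing on $\partial\Omega$. Integrate the diffusion term by parts using $\int_1^ytA(x,t)\,dt$, which vanishes on $\partial\Omega$. We obtain

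$$\Big|\int y_\lambda b(x,y_\lambda)\cdot\nabla\varphi\Big|\le\frac{C_{\varepsilon,\varphi}}\lambda\int(1+y_\lambda^2)\longrightarrow0 .\tag{5.4}$$

*Step 2: subsolutions.* All cut-off functions below are smooth, with values in $[0,1]$. Let $\zeta$ be nonincreasing, with $\zeta=1$ on $[0,L-\varepsilon]$ and $\zeta(L)=0$.

In the strip $0<x_2<3\varepsilon^2$, the drift does not depend on $x_1$. By (3.3), the map $y\mapsto yb_2$ is an increasing diffeomorphism of $[0,\infty)$, and $1/\beta\le\hat b_1/\hat b_2\le C_1/\varepsilon$, with $C_1$ independent of $\varepsilon$. Let

$$F=h_1\,f(x_1-C_1x_2/\varepsilon)\,\zeta(x_1)\,\psi(x_2)-\varepsilon x_1,$$

where $f$ rises from $0$ to $1$ on $[0,\varepsilon]$ and $\psi$ falls from $1$ to $0$ on $[2\varepsilon^2,3\varepsilon^2]$. On $\{F>0\}$ define $z$ by $zb_2(x,z)=F$. Then

$$\nabla\cdot\big(zb(x,z)\big)=\frac{\hat b_1}{\hat b_2}\,\partial_1F+\partial_2F\le-\frac\varepsilon\beta .$$

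The function $z$ is independent of $\lambda$ and has bounded first and second derivatives. It is therefore a subsolution of (5.3) for large $\lambda$. On the boundary of $\{F>0\}$, either $z=0$, or $x_2=0$ and $z\le1$. Lemma 2.1(i) gives $y_\lambda\ge z$, and so

$$y_\lambda b_2(x,y_\lambda)\ge h_1-\varepsilon L\qquad\text{for }(2C_1+1)\varepsilon\le x_1\le L-\varepsilon,\quad x_2\le2\varepsilon^2.\tag{5.5}$$

The mirror estimate holds along the upper side.

The same argument applies to the function $z$ defined by $u_0z=\beta\zeta(x_1)\psi_0(x_2)-\varepsilon x_1$, on the set where it is positive. Here $\psi_0$ is supported in $(\varepsilon,B-\varepsilon)$ and equals $1$ on $[2\varepsilon,B-2\varepsilon]$. It gives

$$y_\lambda b_1\ge\beta-\varepsilon L\qquad\text{for }x_1\le L-\varepsilon,\quad2\varepsilon\le x_2\le B-2\varepsilon.\tag{5.6}$$

*Step 3: mass balance.* In (5.4) we take $\varphi=(L-x_1)\chi_1(x_1)\chi_2(x_2)$. The function $\chi_1$ rises from $0$ to $1$ on $[\varepsilon,2\varepsilon]$. The function $\chi_2$ rises from $0$ to $1$ on $[\varepsilon^2,2\varepsilon^2]$ and is symmetric about $B/2$. We get

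$$\int\chi_1\chi_2\,y_\lambda b_1=\int(L-x_1)\,y_\lambda\,(b_1\chi_1'\chi_2+b_2\chi_1\chi_2')+o(1).$$

Both terms in the right-hand integrand are nonnegative. By (5.5) and (5.6), the integral is at least $\beta LB+h_1L^2-C\varepsilon$, with $C$ independent of $\varepsilon$. Where $\chi_1\chi_2\neq0$ we have $b_1\le1+(\beta-1)\varepsilon$, by (3.3). Hence

$$\liminf_{\lambda\to\infty}\int y_\lambda\ge\frac{\beta LB+h_1L^2-C\varepsilon}{1+(\beta-1)\varepsilon},$$

and we let $\varepsilon\to0$. □

**Theorem 5.4.** *If $\Omega=(0,L)\times(0,B)$ and $1<\beta/\alpha\le3$, then (1.2) holds.*

*Proof.* For $\alpha=1$ the right side of (1.2) is $(\beta-1)LB+h_1L^2$, so only the upper bound remains. Multiply (5.1), in case (a), by $y$ and integrate. By (2.1),

$$\int_\Omega y\le\int_\Omega yq_1=I(L-x_1).$$

The function $L-x_1$ vanishes on the trailing edge. Given $\varepsilon>0$, we can thus write its trace as a sum of traces of nonnegative Lipschitz functions $\varphi_0,\dots,\varphi_3$, with $\int_{\partial\Omega}\varphi_0\le\varepsilon$. The traces of $\varphi_1,\varphi_2,\varphi_3$ are supported in the leading edge, the lower side and the upper side, respectively.

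We apply Lemma 2.3 to $\varphi_0$, Lemma 5.2 to $\varphi_1$ and $\varphi_2$, and the mirror image of Lemma 5.2 to $\varphi_3$. This yields

$$\limsup_{\lambda\to\infty}\ \sup_{u\in U}\int_\Omega y\le\beta LB+2h_1\int_0^L(L-x_1)\,dx_1+C\varepsilon=\beta LB+h_1L^2+C\varepsilon .$$

Subtracting $LB$ and letting $\varepsilon\to0$ completes the proof. □

**Remark 5.5.** Since $W(\lambda)$ is nondecreasing in $\beta$, for each $\Omega,K,\alpha$ there is a critical ratio at which saturation is lost. By Theorems 2.4 and 4.4 it lies in $[\rho_0,16]$. We have not determined its value, nor whether the growth is linear for every ratio above it. We also do not know whether the logarithmic loss in Theorem 4.4(ii) is necessary.
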